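# The Limit of Second-Order Channel Models: A Sharp Logarithmic Law for Worst-Case AoI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order wireless network optimization predicts age-of-information (AoI) from means and temporal variances. This paper determines how much such statistics can guarantee. We consider a fixed number of clients with independent finite-state Markov ON-OFF channels of mixing time at most $\tau$. Each channel has exactly the mean $m_i$ and the entire autocovariance of a given Gilbert-Elliott channel, and hence its temporal variance $v_i^2$. We prove that, as $\tau\to\infty$, the worst case of the optimal AoI with weights $\alpha_i$ is
$$(1+o(1))\sum_i\frac{\alpha_i v_i^2}{2\ln\sec(\pi m_i/2)}\,\ln\tau .$$
The lower bound holds for every scheduling policy, even one that knows future channel states. The maximum-age-first policy attains the upper bound. All these systems share one second-order model, so no refinement of that model by further covariances can predict their AoI within a constant factor. We also find the sharp growth rate of the truncated AoI of a stationary delivery process with given mean and temporal variance.

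## I. Introduction

Throughput depends only on the long-run rate of deliveries, whereas AoI depends on how the deliveries are spaced. Guo, Nakhleh, Hou, Kompella and Kam [1] proposed to describe this spacing by one extra number, the temporal variance. For general finite-state Markov channels, they characterized the achievable means and temporal variances up to the boundary. They then connected this region to AoI through the Brownian approximation
$$\overline{AoI}\approx\frac12\Big(\frac{\sigma^2}{\mu^2}+\frac1\mu\Big)+\frac1\lambda-\frac12 .\tag{1}$$
Here $\mu$ and $\sigma^2$ are the mean and temporal variance of the deliveries, and $\lambda$ is the update rate. The formula is very accurate for one client on a Gilbert-Elliott channel, and later work uses it as the optimization objective [2], [3]. Could (1), or a better formula that uses the covariance at every lag, be accurate for all finite-state Markov channels?

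We show that it cannot, and we compute the loss exactly to leading order. A long outage can be surrounded by extra ON slots, so that it cancels in the variance over longer windows. The same variance can then pay for outages at every time scale up to the mixing time $\tau$. The cheapest way to surround one outage solves a logarithmic energy problem, whose value is proportional to
$$\Lambda(m):=\ln\sec(\pi m/2).$$
We prove that the costs of different outages add up, however they are arranged. As a result, in the worst case the term $\sigma^2/(2\mu^2)$ in (1) is replaced by $v^2\ln\tau/(2\Lambda(m))$, where $m$ and $v^2$ describe the client's own channel.

To show that this is tight, we construct Markov channels that agree with a given Gilbert-Elliott channel on every pair of slots, yet spend almost all of their temporal variance on long outages. For example, consider one client with $\lambda=1$ whose channel states are pairwise independent fair bits. Formula (1) gives an AoI of $2$. The worst case is $(\frac14+o(1))\log_2\tau$.

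Section II gives the model, and Section III states the results and their implications. Section IV proves the upper bounds. Section V constructs the matching channels. Section VI discusses earlier work, and Section VII concludes.

## II. System Model

We use the model of [1]. An access point (AP) serves $N$ clients in slots $t=1,2,\dots$. Let $X_i(t)$ indicate that the channel of client $i$ is ON. The AP sees the current channel states and serves at most one ON client. Let $Z_i(t)$ indicate that client $i$ is served. Set $a_i(0)=0$ and
$$a_i(t)=(a_i(t-1)+1)(1-Z_i(t)),$$
so that $a_i(t)$ is the time since the last delivery.

Client $i$ generates an update in each slot with probability $\lambda_i>0$. As in [1], scheduling is independent of these arrivals, so they add $1/\lambda_i$ to the average age:
$$\overline{AoI}_i=\frac1{\lambda_i}+\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[a_i(t)].$$
Given weights $\alpha_i>0$, let $\mathrm{OPT}$ be the infimum of $\sum_i\alpha_i\overline{AoI}_i$ over scheduling policies. The *maximum-age-first* (MAF) policy [4] serves the ON client with the largest $a_i(t-1)$, breaking ties arbitrarily.

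A Gilbert-Elliott channel $GE(p,q)$, with $0<p,q<1$, moves from ON to OFF with probability $p$ and back with probability $q$. Its mean, autocovariance and temporal variance are
$$m=\frac q{p+q},\qquad R(k)=m(1-m)(1-p-q)^{|k|},\qquad v^2=\sum_{k\in\mathbb Z}R(k)>0.$$

**Definition 1 (Replica).** A *$\tau$-replica* of $GE(p,q)$ is a $\{0,1\}$-valued function of a stationary finite-state Markov chain, with two properties:

1. Its mean is $m$, and its autocovariance is $R(k)$ for every $k$.
2. The chain has mixing time at most $\tau$. That is, from any state, its distribution after $\tau$ steps is within total variation distance $1/4$ of stationarity. $\Box$

Fix $N$ and all $p_i,q_i,\alpha_i,\lambda_i$. Let $\mathcal C(\tau)$ be the class of systems with independent channels in which channel $i$ is a $\tau$-replica of $GE(p_i,q_i)$.

The second-order channel model of [1] consists of the mean and temporal variance of $X_S=1-\prod_{i\in S}(1-X_i)$ for each set $S$ of clients. By independence, the joint law of $X_S(s)$ and $X_S(t)$ is the same throughout $\mathcal C(\tau)$. Hence all these systems have the same second-order channel model, and the optimization in [1] predicts the same AoI for all of them.

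## III. The Worst-Case AoI of a Second-Order Model

Our main result is the following.

**Theorem 1.** *Let $\Gamma:=\sum_{i=1}^N\alpha_iv_i^2/(2\Lambda(m_i))$. As $\tau\to\infty$ with all other parameters fixed:*

*(a) Uniformly over $\mathcal C(\tau)$, MAF achieves $\sum_i\alpha_i\overline{AoI}_i\le\Gamma\ln\tau+O(\ln\ln\tau)$.*

*(b) There is a system in $\mathcal C(\tau)$ on which every policy, even one that knows all future channel states, has $\sum_i\alpha_i\overline{AoI}_i\ge(\Gamma-o(1))\ln\tau$.*

*In particular, $\sup_{\mathcal C(\tau)}\mathrm{OPT}=(\Gamma+o(1))\ln\tau$.*

This determines how far (1) can be improved using second-order information.

**Corollary 1.** *Consider estimates of $\mathrm{OPT}$ that depend on the channels only through $\tau$, their means, and their covariances at all lags. The smallest possible worst-case additive error over $\mathcal C(\tau)$ is $(\Gamma/2+o(1))\ln\tau$. The smallest possible worst-case multiplicative error is $\Theta(\sqrt{\ln\tau})$.*

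*Proof.* Such an estimate is constant on $\mathcal C(\tau)$. The two best errors are therefore $(\sup\mathrm{OPT}-\inf\mathrm{OPT})/2$ and $(\sup\mathrm{OPT}/\inf\mathrm{OPT})^{1/2}$. The infimum is at least $\sum_i\alpha_i/\lambda_i$. It is also bounded above, because $\mathcal C(\tau)$ contains the Gilbert-Elliott system for all large $\tau$. ∎

The same constant governs a single delivery process, with no Markov assumption. For a stationary binary process $Z$, the mean time since the last delivery, truncated at $H$, is
$$\bar a_H:=\sum_{k=1}^H\Pr(Z(1)=\dots=Z(k)=0).$$

**Theorem 2.** *Let $0<\mu<1$ and $0<\sigma^2<\infty$.*

*(a) Every stationary binary process with mean $\mu$ and temporal variance $\lim_k\mathrm{Var}(\sum_{t=1}^kZ(t))/k=\sigma^2$ satisfies*
$$\limsup_{H\to\infty}\frac{\bar a_H}{\ln H}\le\frac{\sigma^2}{2\Lambda(\mu)}.$$

*(b) For every $\varepsilon\in(0,1)$, some such process, not necessarily ergodic, has $\liminf_H\bar a_H/\ln H\ge(1-\varepsilon)\sigma^2/(2\Lambda(\mu))$.*

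Applying Chebyshev's inequality to each $k$ separately gives part (a) with the constant $\sigma^2/\mu^2$. The sharp constant is smaller by a factor of at least $\pi^2/4$, and this factor is unbounded as $\mu\to1$. Both the bound and the construction must therefore treat all time scales together.

## IV. An Upper Bound on AoI

In this section, we bound the sum of squared outage lengths by a quadratic function of the channel sequence. The expectation of that function depends only on second-order statistics. Fix $m\in(0,1)$ and write $\Lambda=\Lambda(m)$.

### A. The Cost of One Outage

With $\hat\phi(\omega)=\int\phi(x)e^{-i\omega x}dx$, define
$$D(\phi):=\frac1{2\pi}\int|\omega||\hat\phi(\omega)|^2d\omega=\frac1{2\pi}\iint\frac{(\phi(x)-\phi(y))^2}{(x-y)^2}\,dx\,dy,\tag{2}$$
$$\mathcal E(g):=\iint g(x)g(y)\ln\frac1{|x-y|}\,dx\,dy .$$

We use the classical fact that the Hilbert transform of the semicircle $w_r(x)=\sqrt{(r^2-x^2)_+}$ is $x-\mathrm{sgn}(x)\sqrt{(x^2-r^2)_+}$. The derivative of this transform is
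$$u_r(x)=1-\frac{|x|}{\sqrt{x^2-r^2}}\mathbf 1\{|x|>r\}.$$
It is integrable, has integral zero, and satisfies
$$\hat u_r(\omega)=|\omega|\hat w_r(\omega),\qquad w_r(x)=\frac1\pi\int u_r(y)\ln\frac1{|x-y|}\,dy.\tag{3}$$

Let $b(s):=\sec(\pi s/2)$ and $b:=b(m)$, and define
$$\psi:=\int_0^mw_{b(s)}\,ds,\qquad u:=\int_0^mu_{b(s)}\,ds .$$
Then $0\le\psi\le b$, the function $\psi$ vanishes outside $[-b,b]$, and $\int u=0$. One should think of $m-u$ as the density of ON slots around an outage on $[-1,1]$.

**Lemma 1.** *We have $u=m$ for $|x|\le1$ and $u=m-1$ for $1<|x|\le b$. Everywhere $m-1\le u\le m$, and $u(x)=O(x^{-2})$ at infinity. Moreover,*
$$D(\psi)=\int u\psi=\frac{4\Lambda}\pi,\qquad\mathcal E(u)=4\Lambda.$$

*Proof.* The case $|x|\le1$ is immediate. Otherwise write $|x|=b(s_0)$ with $0<s_0<1$, and let $s_1=\min(m,s_0)$. Then
$$m-u(x)=\int_0^{s_1}\frac{\cos(\pi s/2)\,ds}{\sqrt{\sin^2(\pi s_0/2)-\sin^2(\pi s/2)}}=\frac2\pi\arcsin\frac{\sin(\pi s_1/2)}{\sin(\pi s_0/2)}.$$
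Since $\sin(\pi s_0/2)=\sqrt{1-x^{-2}}$, this proves the pointwise claims.

By (3) and Parseval's identity, $\int w_ru_{r'}$ is symmetric in $r$ and $r'$. For $r\le r'$ it equals $\int w_r=\pi r^2/2$. Hence
$$D(\psi)=\int u\psi=\pi\int_0^m(m-s)b(s)^2ds=\frac{4\Lambda}\pi,$$
where we used $\Lambda''(s)=\pi^2b(s)^2/4$ and $\Lambda(0)=\Lambda'(0)=0$. Finally, (3) gives $\mathcal E(u)=\pi\int u\psi$. ∎

### B. The Cost of Many Outages

Nearby outages might seem able to share their surrounding ON slots at a lower total cost. The next lemma rules this out. It also allows a few ON slots inside each outage, which will account for contention among clients.

**Lemma 2.** *Let $X(1),\dots,X(T)$ be any binary sequence. Put $y(x)=m-X(\lceil x\rceil)$ on $(0,T]$ and $y=0$ elsewhere. Consider disjoint runs of consecutive slots, with lengths $L_j$, each containing at most $K$ ON slots. Then, for every $W>0$,*
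$$\sum_j\Big(\Lambda L_j^2-\pi bKL_j-\frac{2\pi b^3L_j^3}W\Big)\le\int_0^W\frac{\|y*\mathbf 1_{[0,s]}\|_2^2}{s^2}\,ds.\tag{4}$$

*Proof.* For a measurable set $A$ and a bounded, compactly supported $\phi\ge0$ with $D(\phi)<\infty$, let
$$J_A(\phi):=2\int_A\phi-2(1-m)\int\phi-D(\phi)-\frac8W\|\phi\|_2^2 .$$

We first consider one run. Identify slot $t$ with $(t-1,t]$. Let $I_j$ be the $j$-th run, $c_j$ its center, and $A_j\subseteq I_j$ its OFF part. Set $\psi_j(x)=\frac{L_j}2\psi(2(x-c_j)/L_j)$. Lemma 1 and scaling give
$$\int_{I_j}\psi_j-(1-m)\int\psi_j=D(\psi_j)=\frac{\Lambda L_j^2}\pi .$$
Also $\psi_j\le bL_j/2$ and $\|\psi_j\|_2^2\le b^3L_j^3/4$. Hence $\pi J_{A_j}(\psi_j)$ is at least the $j$-th term on the left of (4).

Next, we combine the runs by taking $\phi=\max_j\psi_j$ and $A=\bigcup_jA_j$. The sets $A_j$ are disjoint, so $\int_A\phi\ge\sum_j\int_{A_j}\psi_j$. We also have $\phi\le\sum_j\psi_j$, $\phi^2\le\sum_j\psi_j^2$, and
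$$(\phi(x)-\phi(x'))^2\le\sum_j(\psi_j(x)-\psi_j(x'))^2 .$$
By (2), the last inequality gives $D(\phi)\le\sum_jD(\psi_j)$. Therefore $J_A(\phi)\ge\sum_jJ_{A_j}(\psi_j)$.

It remains to bound $J_A(\phi)$ from above. On the whole line, $y\ge\mathbf 1_A-(1-m)$. Completing the square in the Fourier domain gives
$$J_A(\phi)\le2\int y\phi-\frac1{2\pi}\int\Big(|\omega|+\frac8W\Big)|\hat\phi|^2d\omega\le\frac1{2\pi}\int\frac{|\hat y|^2}{|\omega|+8/W}\,d\omega .$$
By Plancherel's theorem, the right side of (4), divided by $\pi$, equals
$$\frac1{2\pi}\int|\hat y|^2\,\frac{\Phi(|\omega|W)}{|\omega|}\,d\omega,\qquad\text{where }\Phi(z):=\frac1\pi\int_0^z\Big(\frac{\sin(r/2)}{r/2}\Big)^2dr .$$
It thus suffices to show that $\Phi(z)\ge z/(z+8)$. For $z\le\pi$, we have $\Phi(z)\ge4z/\pi^3\ge z/8$. For $z\ge\pi$, we use $\Phi(\infty)=1$ to get $\Phi(z)\ge1-4/(\pi z)\ge z/(z+8)$. ∎

### C. From Outages to AoI

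For a stationary binary process $X$ with mean $m$, define
$$V(k):=\mathrm{Var}\Big(\sum_{t=1}^kX(t)\Big),\qquad Q(W):=1+\int_1^W\frac{(\sqrt{V(\lfloor s\rfloor)}+3)^2}{s^2}\,ds .$$

**Lemma 3.** *Suppose that $V(k)=O(k)$. Suppose that a client with channel $X$ is served so that every run of slots without a delivery contains at most $K$ ON slots. Then, as $H\to\infty$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[\min(a(t),H)]\le\frac{Q(H\ln H)}{2\Lambda}+O(1),$$
*where the $O(1)$ term depends only on $m$, $K$ and $V$.*

*Proof.* Let $L_j$ be the lengths of the maximal runs without a delivery in slots $1,\dots,T$. On the $j$-th run, $a(t)$ takes the values $1,\dots,L_j$.

A run with $L_j>H$ contributes at most $HL_j$ to the sum, and $a(t)\ge H/2$ in at least half of its slots. These runs therefore contribute at most $2H\sum_t\mathbf 1\{a(t)\ge H/2\}$ in total. For $mk>K$, Chebyshev's inequality gives
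$$\Pr(a(t)\ge k)\le\Pr\Big(\sum_{s=1}^kX(s)\le K\Big)\le\frac{V(k)}{(mk-K)^2}=O(1/k).\tag{5}$$
So their expected contribution is $O(1)$ per slot.

The runs with $L_j\le H$ contribute at most $\frac12\sum_{L_j\le H}L_j^2+T/2$. Apply Lemma 2 to them with $W=H\ln H$.

The integral of $y$ over a window of length $s$ is at most $s$ in absolute value. If the window lies in $(0,T]$, the integral is also within $3$ of the sum of $m-X(t)$ over $\lfloor s\rfloor$ consecutive slots. Windows that cross $0$ or $T$ contribute at most $W^2$ to (4). The right side of (4) thus has expectation at most $TQ(W)+W^2$, and
$$\Big(\Lambda-\frac{2\pi b^3}{\ln H}\Big)E\Big[\sum_{L_j\le H}L_j^2\Big]\le TQ(W)+W^2+\pi bKT .$$
Divide by $T$, let $T\to\infty$, and use $Q(W)=O(\ln H)$. ∎

*Proof of Theorem 2(a).* Apply Lemma 3 with $X=Z$, $m=\mu$ and $K=0$. For $t\ge H$, we have $E[\min(a(t),H)]=\bar a_H$. Since $V(k)/k\to\sigma^2$, we also have $Q(W)=(\sigma^2+o(1))\ln W$. ∎

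*Proof of Theorem 1(a).* Consider a run without a delivery for client $i$. Once another client $j$ is served in this run, $a_j<a_i$ for the rest of the run. So MAF prefers $j$ to $i$ at most once, and the run contains at most $K=N-1$ ON slots of channel $i$.

For a replica, $V(k)=\sum_{|j|<k}(k-|j|)R(j)=v_i^2k+O(1)$. Hence $Q(W)=v_i^2\ln W+O(1)$. With $H=\lceil\tau\ln^2\tau\rceil$, Lemma 3 bounds the average truncated age by
$$\frac{v_i^2\ln\tau}{2\Lambda(m_i)}+O(\ln\ln\tau).$$

To remove the truncation, choose an integer $r$ with $2^{-r}\le m_i/2$. After $r\tau$ steps, the chain is within $2^{-r}$ of stationarity from any state [5, Sec. 4.5]. Among slots spaced $r\tau$ apart, each is therefore ON with conditional probability at least $m_i/2$, given the earlier ones.

Split such slots in a window of length $k$ into $N$ groups. If the window has at most $N-1$ ON slots, then one group is entirely OFF. Thus
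$$\Pr(a_i(t)\ge k)\le N(1-m_i/2)^{\lfloor k/(Nr\tau)\rfloor}.$$
The sum of these bounds over $k>H$ tends to zero as $\tau\to\infty$. Summing over clients completes the proof. ∎

## V. Channels with a Tight Lower Bound

We now build replicas that attain the upper bound. There are four steps:

1. Construct a process with outages at all large scales.
2. Remove the long-term variance from a Gilbert-Elliott channel, to make room for that process.
3. Correct the remaining covariance error exactly.
4. Turn the result into a finite-state Markov channel.

Fix $\varepsilon\in(0,1)$ throughout.

### A. Outages at All Large Scales

**Lemma 4.** *There is a continuous even function $h$, vanishing outside $[-1,1]$, with $0\le\hat h\le\hat h(0)$ and $\hat h(0)>0$, such that the following holds. For every integer $L\ge1$, there is a stationary binary process $Y_L$ with mean $m$, covariance $h(k/L)$ at each lag $k\ne0$, and*
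$$\Pr(Y_L(1)=\dots=Y_L(k)=0)\ge(1-\varepsilon)\frac{L\hat h(0)}{2\Lambda k}\qquad\text{for all }k\ge L.\tag{6}$$

*Proof.* We first truncate $u$. For large $r$, let $g=u$ on $[-r,r]$, let $g=\frac1{2r}\int_{|y|>r}u(y)\,dy$ for $r<|x|\le2r$, and let $g=0$ elsewhere. Then $\int g=0$, $m-1\le g\le m$, and $g=m$ on $[-1,1]$. Also $(1+x^2)|g(x)|$ is bounded uniformly in $r$. By dominated convergence, $\mathcal E(g)\to4\Lambda$ as $r\to\infty$.

Let $c(x)=\int g(y)g(y+x)\,dy$. This function is even and continuous, vanishes for $|x|\ge4r$, and has $\int_0^\infty c=0$.

Take $P>8r$, and cut the real line into tiles of length $P$ with a uniform random offset. On each tile, let $F$ be an independent, uniformly shifted copy of the $P$-periodic extension of $g$. Then $F$ is stationary with mean zero. Its covariance is
$$C(x)=\frac1P\Big(1-\frac{|x|}P\Big)_+\big(c(|x|)+c(P-|x|)\big),$$
and $\int_0^PC=\frac1P\int_0^Pc=0$.

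Let $U$ be uniform on $(0,1)$ and independent of $F$. Given $F$ and $U$, let the $Y_L(t)$ be independent Bernoulli variables with means $m-F(PUt/L)$. This process is stationary with mean $m$. Its covariance at lag $k\neq0$ is $h(k/L)$, where
$$h(x):=\int_0^1C(Pxs)\,ds .$$

Since $\int_0^PC=0$, we have $h(x)=0$ for $|x|\ge1$. Writing $C$ as the inverse Fourier transform of $\hat C\ge0$ gives
$$\hat h(\omega)=\frac1P\int_{|\omega|/P}^\infty\frac{\hat C(z)}z\,dz .$$
Thus $0\le\hat h\le\hat h(0)$. Integration by parts gives $\hat h(0)=-\frac2P\int_0^PC(x)\ln x\,dx$, and so
$$P^2\hat h(0)=-2\int_0^{4r}c(x)\Big[\Big(1-\frac xP\Big)\ln x+\frac xP\ln(P-x)\Big]dx .$$
As $P\to\infty$, the right side tends to $\mathcal E(g)$. We can therefore fix $r$, and then $P$, so that $\hat h(0)>0$ and
$$\frac2{P^2}\Big(1-\frac2P\Big)\ge(1-\varepsilon)\frac{\hat h(0)}{2\Lambda}.\tag{7}$$

Finally, $F$ equals $m$ throughout a given interval of length $x\le2$ with probability at least $(1-2/P)(2-x)/P$. The points $PUt/L$, for $1\le t\le k$, lie in an interval of length $PUk/L$. This length is uniform on $(0,Pk/L)$, which contains $(0,2)$ when $k\ge L$. The probability in (6) is thus at least
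$$\frac L{Pk}\int_0^2\Big(1-\frac2P\Big)\frac{2-x}P\,dx=\frac Lk\cdot\frac2{P^2}\Big(1-\frac2P\Big).$$
Now apply (7). ∎

*Proof of Theorem 2(b).* Take $m=\mu$. The temporal variance of $Y_L$ is
$$s_L=m(1-m)+\sum_{k\ne0}h(k/L)=(1+o(1))L\hat h(0)\qquad\text{as }L\to\infty .$$
For large $L$, let $Z=Y_L$ with probability $\sigma^2/s_L$. Otherwise let $Z(t)=\lfloor mt+U'\rfloor-\lfloor m(t-1)+U'\rfloor$, with $U'$ uniform on $(0,1)$. The latter process is stationary, with mean $m$ and temporal variance zero. Hence $Z$ has mean $\mu$ and temporal variance exactly $\sigma^2$. Summing (6) over $L\le k\le H$ proves the claim, since $\varepsilon$ can be taken arbitrarily small and $L$ arbitrarily large. ∎

### B. Removing the Long-Term Variance

From now on, fix $GE(p,q)$ with statistics $m$, $R$ and $v^2$. Let $\eta:=h/\hat h(0)$, so that $0\le\hat\eta\le1$.

**Lemma 5.** *For every $\delta>0$ and all sufficiently large $L$, there is a stationary binary process $B$ with mean $m$ whose autocovariance $R_B$ satisfies*
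$$\sum_{k\in\mathbb Z}\Big|R_B(k)-R(k)+\frac{v^2}L\eta\Big(\frac kL\Big)\Big|\le\delta.\tag{8}$$

*Proof.* We concatenate Gilbert-Elliott blocks whose sums are slightly correlated.

Let $S$ be the number of ON slots in a stationary Gilbert-Elliott block of length $\ell$, and let $\zeta$ be a standard Gaussian variable. Choose a nondecreasing $f$ such that $f(\zeta)$ has the law of $(S-m\ell)/\sqrt\ell$. As $\ell\to\infty$, the Markov central limit theorem and the convergence of variances give $f(\zeta)\to v\zeta$ in $L^2$. In particular, $\gamma:=E[\zeta f(\zeta)]\to v$.

Put $M=L/\ell$ and $\mathrm{tri}(x)=(1-|x|)_+$, and define
$$e_j:=\frac1M\int\eta(x/M)\,\mathrm{tri}(x-j)\,dx .$$
For a finitely supported real sequence $(z_j)$, the bound $0\le\hat\eta\le1$ gives
$$0\le\sum_{i,j}z_iz_je_{i-j}=\frac1M\iint z_{\lfloor x\rfloor}z_{\lfloor y\rfloor}\,\eta\Big(\frac{x-y}M\Big)dx\,dy\le\sum_jz_j^2 .$$
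The matrix $(1+e_0)I-(e_{i-j})$ is therefore positive semidefinite with unit diagonal. So there is a stationary sequence $(\zeta_j)$ of jointly Gaussian standard variables with correlation $-e_j$ at each lag $j\ne0$.

Given $(\zeta_j)$, draw the blocks independently. Block $j$ is a Gilbert-Elliott block conditioned on $S=m\ell+\sqrt\ell f(\zeta_j)$, and is then rotated cyclically by a uniform amount. Concatenate the blocks and shift time by a uniform element of $\{0,\dots,\ell-1\}$. This defines $B$.

Before rotation, each block has exactly the Gilbert-Elliott law. After rotation, each of its slots has conditional mean $m+f(\zeta_j)/\sqrt\ell$. Two slots at lag $k$ lie $j$ blocks apart with probability $\mathrm{tri}(k/\ell-j)$. Therefore
$$R_B(k)=R_0(k)+\frac1\ell\sum_{j\ne0}\mathrm{tri}(k/\ell-j)\,E[f(\zeta_0)f(\zeta_j)],\tag{9}$$
where
$$R_0(k)=\mathrm{tri}(k/\ell)\Big[\Big(1-\frac{|k|}\ell\Big)R(k)+\frac{|k|}\ell R(\ell-|k|)\Big].$$
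This expression gives $\sum_k|R_0(k)-R(k)|\le\frac3\ell\sum_k|kR(k)|$.

Now let $L\to\infty$ with $\ell$ fixed. The Hermite expansion of $f$ gives
$$\big|E[f(\zeta_0)f(\zeta_j)]+\gamma^2e_j\big|\le e_j^2\,E[f(\zeta)^2]=O(L^{-2})\qquad\text{for }j\neq0.$$
Since $\eta$ is uniformly continuous, $e_j=(\eta(k/L)+o(1))/M$ uniformly over $|j-k/\ell|<1$. The second term of (9) is thus

- $O(1/L)$ for $|k|<\ell$;
- $-\gamma^2\eta(k/L)/L+o(1/L)$, uniformly for $\ell\le|k|\le L+2\ell$;
- zero for $|k|>L+2\ell$.

Consequently, the limit superior of the left side of (8) is at most
$$\frac3\ell\sum_k|kR(k)|+|\gamma^2-v^2|\int|\eta| .$$
This is less than $\delta$ when $\ell$ is large. ∎

We now mix the two processes. Let $X'=Y_L$ with probability $\kappa=v^2/(L\hat h(0))$, and let $X'=B$ otherwise. Then $X'$ has mean $m$, and its covariance at lag $k\neq0$ is
$$R'(k)=\frac{v^2}L\eta(k/L)+(1-\kappa)R_B(k).$$
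As $L\to\infty$, we have $\kappa\to0$, while $\sum_k|R_B(k)|$ stays bounded by (8). For every $\delta>0$, we can therefore fix $L$ so that
$$\sum_{k\ne0}|R'(k)-R(k)|\le2\delta,\qquad\Pr(X'(1)=\dots=X'(k)=0)\ge\frac{(1-\varepsilon)v^2}{2\Lambda k}\quad\text{for }k\ge L.\tag{10}$$

### C. Matching the Covariance Exactly

**Lemma 6.** *There is $c_1>0$, depending only on $p$ and $q$, with the following property. If $\sum_{k\ge1}|\Delta(k)|\le c_1$, then for every $n$ there is a random binary vector, indexed by $0,\dots,n$, with all means $m$ and with covariance $R(k)+\Delta(k)$ between any two slots at distance $k\ge1$.*

*Proof.* Fix $k$, and consider the pairs $\{s,s+k\}\subseteq\{0,\dots,n\}$. Say that two pairs conflict if a slot of one equals or is adjacent to a slot of the other. Each pair conflicts with at most eight others. The pairs can thus be split into nine classes, some possibly empty, with no conflict inside a class.

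Take a stationary Gilbert-Elliott vector and one class, and condition on all slots outside the pairs of that class. By the Markov property, these pairs are conditionally independent. Changing two slots changes the probability of a path by a bounded factor. So each pair takes each value $(x,x')\in\{0,1\}^2$ with conditional probability at least some $c_0=c_0(p,q)>0$.

Add $\pm c_0(-1)^{x+x'}$ to the conditional law of each pair, keeping the pairs conditionally independent. This preserves the conditional law of every single slot. It changes the covariance of each pair in the class by $\pm c_0$, and it changes no other mean or covariance.

Now choose the lag $k$ with probability $9|\Delta(k)|/c_0$, choose one of its nine classes uniformly, and apply this change with the sign of $\Delta(k)$. With the remaining probability, make no change. This proves the lemma with $c_1=c_0/9$. ∎

Take $\delta=\varepsilon c_1/2$ in (10), and let $\Delta=-\frac{1-\varepsilon}\varepsilon(R'-R)$. Let $\mathcal P_n$ be the mixture that uses $(X'(0),\dots,X'(n))$ with probability $1-\varepsilon$ and the vector from Lemma 6 with probability $\varepsilon$. It has two properties:

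- **(P1)** Every pair of slots has exactly the Gilbert-Elliott joint law.
- **(P2)** Any $k\ge L$ consecutive slots are all OFF with probability at least $(1-\varepsilon)^2v^2/(2\Lambda k)$.

Note that $L$ does not depend on $n$.

### D. The Markov Channel

*Proof of Theorem 1(b).* Let $n\ge2/\varepsilon$ and $\beta=1/(\varepsilon n)$. Our chain has two *plain* states, $0$ and $1$, whose outputs are $0$ and $1$. It also has states $(y,j)$ with output $y_j$, where $y$ is in the support of $\mathcal P_n$ and $1\le j\le n-1$.

In plain state $x$, the chain tosses an independent coin:

- With probability $1-\beta$, it makes one Gilbert-Elliott transition to a plain state.
- With probability $\beta$, it draws a block $y$ from $\mathcal P_n$ conditioned on $y_0=x$. It then visits $(y,1),\dots,(y,n-1)$ and arrives at the plain state $y_n$.

This chain is finite, irreducible and aperiodic.

*Covariance.* Start in a plain state that is ON with probability $m$, and condition on all the coins. By (P1) and induction, every block has law $\mathcal P_n$. Two slots in the same block or the same single transition, endpoints included, thus have the Gilbert-Elliott joint law.

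Any other two slots have a visit to a plain state strictly between them, and they are conditionally independent given the output at that visit. By the Chapman-Kolmogorov equation and induction on their distance, they too have the Gilbert-Elliott joint law. The chain converges to stationarity, so the same holds for the stationary chain.

*Mixing time.* From any state, the chain reaches a plain state within $n-1$ steps. It is therefore in plain state $0$ after exactly $n$ steps with probability at least
$$(1-\beta)^n\min(p,1-q)\ge4^{-1/\varepsilon}\min(p,1-q).$$
By Doeblin's coupling, the mixing time is at most $C_0n$, where $C_0$ depends only on $\varepsilon$, $p$ and $q$. For large $\tau$, taking $n=\lfloor\tau/C_0\rfloor$ gives a $\tau$-replica.

*AoI.* The stationary probability of $(y,j)$ is
$$\frac{\beta\,\mathcal P_n(y)}{1+\beta(n-1)}\ge\frac{\mathcal P_n(y)}{(1+\varepsilon)n}.$$
For $L\le k\le\varepsilon n$, a window of $k$ slots fits inside positions $1,\dots,n-1$ in $n-k\ge(1-\varepsilon)n$ ways. By (P2), any $k$ consecutive slots of the stationary channel are all OFF with probability at least $(1-\varepsilon)^4v^2/(2\Lambda k)$.

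No policy can serve a client whose channel is OFF. Hence, under every policy and for all $t\ge n$,
$$E[a(t)]\ge\sum_{L\le k\le\varepsilon n}\frac{(1-\varepsilon)^4v^2}{2\Lambda k}\ge(1-\varepsilon)^4\frac{v^2}{2\Lambda}\ln\tau-O(1),$$
where the $O(1)$ term does not depend on $\tau$.

Give each client an independent channel of this kind, with its own parameters. The weighted AoI is then at least $(1-\varepsilon)^4\Gamma\ln\tau-O(1)$. Letting $\varepsilon$ tend to zero sufficiently slowly with $\tau$ completes the proof. ∎

## VI. Related Works

The closest work is that of Guo et al. [1], who introduced the model and formula (1). Their extended version [2] adds timely-throughput and validates (1) by simulation on Gilbert-Elliott channels. Wang and Hou [3] treat multichannel systems, taking the approximation as exact in their analysis. We know of no earlier sharp worst-case guarantee for AoI in terms of these statistics.

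Logarithmic losses under pairwise independence are familiar in other settings. Chor and Goldreich [6] use Chebyshev's inequality, as in (5), to bound the probability that many pairwise independent trials all fail. The Walsh system, which underlies an example of Benjamini, Kozma and Romik [7], gives pairwise independent fair bits whose first $2^j-1$ terms all vanish with probability $2^{-j}$. This already suggests the order $\ln\tau$ when $p=q=1/2$. Pătraşcu and Thorup [8] obtain logarithmic lower bounds for hashing by accumulating losses over many scales.

Narayanan [9] determines, up to constants, how far a pairwise independent random walk can travel. Our use of random rotations, and the plan of first making covariance errors summable and then cancelling them by a mixture, both have counterparts in his construction. Here we obtain the exact leading constant for every ON probability, with a prescribed correlated autocovariance and several competing clients.

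The function $\Lambda$ is known from random matrix theory. Dyson [10] computed gap probabilities by minimizing logarithmic energy. Widom's theorem [11] implies that a gap of length $L$ in the discrete sine process of density $m$ has probability $\exp(-(\Lambda(m)+o(1))L^2)$. The profile in Lemma 1 is the associated constrained equilibrium density, in the sense of Dragnev and Saff [12]. Writing it as an integral over a family of intervals follows the idea of Buyarov and Rakhmanov [13]. We claim no novelty for this single-outage problem.

Leblé [14] controls the spacings of a point configuration by its logarithmic energy, in order to show that the lattice is the unique stationary minimizer. Taking a maximum of test functions, as in Lemma 2, is the standard device for proving that capacities are subadditive.

## VII. Conclusion

We determined, to leading order, the largest optimal AoI over independent Markov channels with mixing time at most $\tau$ and with the means and covariances of a fixed Gilbert-Elliott system. It is $\Gamma\ln\tau$, and MAF guarantees this value. The second-order capacity results of [1] are unaffected, but their link to AoI cannot be made accurate for all finite-state Markov channels, even with every covariance available.

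The result is asymptotic in $\tau$, and our extremal channels are artificial, with up to exponentially many states. They are also necessarily nonreversible. Indeed, if the transition matrix $\Pi$ is reversible and $\rho=1-p-q$, then the centered output function $\chi$ of a replica satisfies
$$\|\Pi\chi-\rho\chi\|^2=R(2)-2\rho R(1)+\rho^2R(0)=0,$$
so the replica is the Gilbert-Elliott channel itself. Any constant-factor guarantee for (1) must therefore use information about the channel beyond its means and covariances.
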